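# The Limits of Fraud-Free Monitoring in Credence Goods Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator cannot set an expert's prices, but can design diagnostic tests and penalize his reports. For any market with finitely many problem types and treatments, we characterize all outcomes that such policies support in an expert-preferred equilibrium without fraud. We assume that penalties do not depend on prices or purchases, and that the expert may price each report separately. The client's highest value among these equilibria solves a matching program in which every problem counts twice: once as a client to be served, and once as a potential false report that deters a price increase. An optimal policy leaves at most one lie open in each case and fines it by exactly its gain. In the standard two-by-two market, the highest value has a closed form, is positive at every interior prior, and is unchanged if the expert must use a single price list. An example shows that tolerating fraud can give the client more.

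**Keywords:** Credence Goods, Monitoring, Lying Costs, Cheap Talk, Consumer Protection

**JEL Code:** D82, D83, K42, L12

## 1 Introduction

A patient usually learns what she needs from the doctor who will sell it to her. So does the customer of a mechanic or a financial adviser. Authorities respond by prescribing diagnostic standards, auditing records and punishing false claims, while often leaving fees to the seller. Can such monitoring protect the client when the expert controls prices?

Hu and Lei (2023b) give a negative answer for one kind of monitoring. In their two-by-two market the expert designs an experiment and, with some probability called his *credibility*, must report its result truthfully. Higher credibility never raises the client's highest equilibrium value. When the serious problem is sufficiently likely, that value is zero at every level of credibility.

This paper lets the regulator design the monitoring. The regulator may prescribe any finite test, randomize the audit plan, forbid some reports and attach arbitrary expected penalties to others. Penalties cannot depend on prices or on the client's purchase, and audits take place after she decides. The expert may talk freely and may post a separate price list for each report. The market has finitely many problem types and treatments, with arbitrary valuations. We study expert-preferred equilibria that are *fraud-free*: the client receives an efficient treatment and never pays more than it is worth to her.

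Our main result, Theorem 1, characterizes all fraud-free outcomes across all such policies. An honest expert leaves the client a surplus only if a higher price would tempt him to give the same report in lower-surplus cases, and these cases are numerous enough to make the higher price unacceptable. Each case can serve as such a threat only once. A case that serves as a threat can, however, be protected by other cases. These restrictions are both necessary and sufficient.

Theorem 2 turns the characterization into a formula for the client's highest fraud-free value, $U^*$. An optimal policy forbids all but at most one lie in each case. It fines the remaining lie by exactly the extra margin that the lie would earn at the target prices. In the equilibrium we construct, nobody lies and no fine is paid.

The welfare conclusions differ sharply from those for credibility. The value $U^*$ is positive whenever problem types differ in surplus, and it is at least half the mean absolute deviation of surplus about its median. It is at least the client's value in every equilibrium under every credibility level. The comparison is strict whenever the unmonitored expert earns more than the smallest surplus. In the two-by-two market, a single finite fine is optimal. Like Hu and Lei, we evaluate the client's best equilibrium among those the expert prefers. Section 6 discusses this selection and the restriction to fraud-free outcomes.

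### 1.1 Literature

The study of credence goods goes back to Darby and Karni (1973). Dulleck and Kerschbamer (2006) explain how equal margins sustain honest advice. Chen, Li and Zhang (2022) show that liability sustains it when margins are close enough, and design liability to motivate diagnostic effort. Our question is how surplus can be divided across all the monitoring policies that sustain honest advice.

We build most directly on Hu and Lei (2023a, 2023b). The first paper uses Lipnowski and Ravid (2020) to express an unmonitored expert's value as a quasiconcave envelope. The second adds the limited credibility of Lipnowski, Ravid and Shishkin (2022). We apply their envelope to pools of cases that would form only after a price increase.

The idea that weak enforcement can help consumers is not new. It appears in the analyses of deceptive advertising by Piccolo, Tedeschi and Ursino (2015) and Rhodes and Wilson (2018); see also Corts (2014). Those papers study how severely to punish false claims. We characterize the outcomes of all tests and penalty schedules, and in our construction the lies that restrain prices are never told. Perez-Richet and Skreta (2022) design tests that can be falsified, in a setting without pricing.

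Our exercise follows the spirit of Bergemann, Brooks and Morris (2015), Roesler and Szentes (2017) and Kartik and Zhong (2023), who vary the information structure. Ali, Kleiner and Zhang (2024) carry out a related exercise for voluntary disclosure. Here the seller knows the state, and the designer varies what it costs him to misstate it. Two technical ideas are borrowed. The fixed point in the proof of Theorem 1 is a traffic equilibrium in the sense of Wardrop (1952). The program in Proposition 1(i) has the form of an unbalanced transport problem (Chizat et al., 2018).

## 2 Model

Client (she) has a problem of type $i\in T=\{1,\dots,N\}$, drawn from a full-support prior $\mu$. She does not know $i$. Her finite action set $A$ consists of the treatments sold by Expert (he) and the option $a_0$ of buying nothing. Action $a$ is worth $v(i,a)$ to her and costs him $c_a$. The value, cost and price of $a_0$ are zero. Write
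$$
w(i,a)=v(i,a)-c_a,\qquad s_i=\max_{a\in A}w(i,a)\ge0,\qquad S=\sum_i\mu_is_i .
$$
An action is *efficient* for type $i$ if it attains $s_i$.

The leading example is the *ladder market*. It has treatments $a_1,\dots,a_N$ with values $v(i,a_j)=l_i\mathbf 1(j\ge i)$ and costs $0\le c_1<\dots<c_N$. The surpluses $s_i=l_i-c_i$ are positive and strictly increasing. For $N=2$ this is the market of Hu and Lei (2023b), and we write $q_0=\mu_2$.

**Information.** Expert privately observes a *case* $\omega$, drawn from a finite set $\Omega$ with full-support distribution $P$. The case determines the problem type $t(\omega)$, whose distribution is $\mu$. It may also contain test results and news about the audit plan. Expert files a *report* $r$ from a finite set $R$ and bears an expected penalty $k(\omega,r)\in[0,\infty]$. Each case has at least one report with a finite penalty.

Call $(\Omega,P,t,R,k)$ a *protocol*. A *monitoring policy* is a nonempty set of protocols from which Expert may choose. Mandatory tests, hard evidence and random audits with fines are all examples. So is the *credibility-$\chi$ policy*, which has one protocol for each finite experiment. With probability $\chi$ only the experiment's result may be filed, and otherwise every report is free.

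Given the policy, the game proceeds as follows.

1. Expert publicly selects a protocol and a *price schedule* $p$, which specifies a price list $(p^r_a)_{a\in A}$ for each report $r$.
2. Expert observes $\omega$, files a report $r$ and sends a costless message $m\in M$.
3. Client observes $(r,m)$ and chooses $a\in A$.
4. Client obtains $v(t(\omega),a)-p^r_a$, and Expert obtains $p^r_a-c_a-k(\omega,r)$.

**Assumptions.** The set $M$ is finite, with $|M|\ge N+|A|$. Prices cover costs, so every *margin* $p^r_a-c_a$ is nonnegative. Section 6.1 considers the further restriction that all reports carry the same price list.

### 2.1 Solution concept

**Definition 1.** Given a protocol and a schedule $p$, a *$p$-equilibrium* consists of strategies $\sigma:\Omega\to\Delta(R\times M)$ and $\rho:R\times M\to\Delta A$ and beliefs $\eta:R\times M\to\Delta T$, such that:

1. $\eta$ satisfies Bayes's rule at every pair $(r,m)$ sent with positive probability;
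2. $\rho$ is optimal for Client at every $(r,m)$, given $\eta$;
3. $\sigma$ is optimal for Expert in every case, given $\rho$.

An *equilibrium* under a policy is a protocol, a schedule and a $p$-equilibrium that jointly maximize Expert's ex ante payoff. A player's *value* is that player's ex ante payoff.

**Definition 2.** An equilibrium is *fraud-free* if, with probability one, Client takes an action that is efficient for her type and pays at most its value to her.

In a ladder market, fraud-free simply means that treatment is efficient. Indeed, different types need different treatments, so Client must learn her type, and she then never overpays.

## 3 Benchmarks

### 3.1 No monitoring

A *pool* is a nonzero vector $x\in\mathbb R^N_+$ of masses of problem types. Let $|x|=\sum_ix_i$, and let $e_i$ be the $i$th unit vector. Define $Q(x)$ as the largest $y$ for which $x$ can be split as $\sum_{a\in A}x^a$, with $x^a\ge0$ and
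$$
\sum_i x^a_i\,[w(i,a)-y]\ge0\quad\text{for all }a\in A. \tag{1}
$$
Thus $Q(x)$ is the highest common margin at which the whole pool can be served after suitable advice. As a function of beliefs, $Q$ is the quasiconcave envelope of $q\mapsto\max_a\sum_iq_iw(i,a)$.

With a single free report, Expert's value is
$$
\bar y\equiv Q(\mu).
$$
Hu and Lei (2023a, Theorem 1) establish this for their $N$-by-$N$ market, and in our setting it follows from Lemma 2 below. We use four properties of $Q$.

**Lemma 1.** *For all pools $x$ and $x'$:*

*(a) $Q(\lambda x)=Q(x)$ for $\lambda>0$, $Q(e_i)=s_i$, and $0\le Q(x)\le\sum_ix_is_i/|x|$;*

*(b) $Q(x+x')\ge\min\{Q(x),Q(x')\}$;*

*(c) if $Q(x+x')>y$ and $x'$ contains only types with $s_i\le y$, then $Q(x)>y$;*

*(d) $Q$ is continuous.*

*Proof.* See Appendix A.1.

### 3.2 Perfect monitoring

Suppose Expert must report the true type. He can then charge Client the full value of an efficient treatment and earn $S$. The outcome is fraud-free, but Client's value is zero. A policy that protects her must therefore leave some room for lying.

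## 4 General monitoring

### 4.1 Expert's $p$-equilibrium payoffs

In a $p$-equilibrium, let $y_r\ge0$ be the highest expected margin that any message earns when sent with report $r$. A report is *used* if it is filed with positive probability. Its pool $X_r$ records the mass of each type that files it.

**Lemma 2.** *Fix a protocol.*

*(i) In any $p$-equilibrium, each case $\omega$ files only reports that maximize $y_r-k(\omega,r)$, and $y_r\le Q(X_r)$ for every used $r$.*

*(ii) Conversely, suppose that $y\in\mathbb R^R_+$ and a possibly mixed filing strategy have these two properties, and that $y_r=0$ for every unused $r$. Then they arise in a $p$-equilibrium for some $p$.*

*Proof.* See Appendix A.2.

The *outcome distribution* is the joint distribution of the problem type and the margin $y_r$ of the filed report. In a fraud-free equilibrium, Client's value is $S$ minus the expected margin.

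### 4.2 Fraud-free outcomes

**Definition 3.** A *threat plan* is a finite family of *cells* $h$. Each cell has a type $j_h$, a mass $z_h>0$, a margin $y_h$ and a *threat* $x_h\in\mathbb R^N_+$. They satisfy:

- **(T1)** $\sum_hz_he_{j_h}=\mu$;
- **(T2)** $\sum_hx_h\le\mu$;
- **(T3)** $y_h\le s_{j_h}$, and $x_{hi}>0$ only if $s_i\le y_h<s_{j_h}$;
- **(T4)** $Q(z_he_{j_h}+x_h)\le y_h$.

The plan's outcome distribution is the distribution of $(j_h,y_h)$ when $h$ is drawn with probability $z_h$.

Condition (T1) divides the clients into cells. Condition (T4) says that Expert could not earn more than $y_h$ in a cell if its threat were mixed into it. Conditions (T1) and (T2) are separate budgets, which is why every problem counts twice.

**Theorem 1.** *Consider any finite market, with policies and price schedules as in Section 2.*

*(i) Under every monitoring policy, every fraud-free equilibrium has the outcome distribution of some threat plan.*

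*(ii) For every threat plan, some policy with a single protocol has a fraud-free equilibrium with the plan's outcome distribution. No penalty is paid in that equilibrium.*

*Proof.* See Appendix A.3.

The policy in part (ii) has one report for each cell. Each case receives an *official report* $o$ and at most one *tolerated lie* $h$. A mass $z_o$ of type $j_o$ has official report $o$, and the cases with tolerated lie $h$ have type masses $x_h$. Such an assignment exists by (T1) and (T2). The penalties are
$$
k(\omega,r)=\begin{cases}0&\text{if }r=o,\\ y_h-y_o&\text{if }r=h,\\ \infty&\text{otherwise.}\end{cases}\tag{2}
$$
They are nonnegative, since (T3) gives $y_o\le s_{j_o}\le y_h$. Any number above $\max_is_i$ could replace $\infty$.

The difficulty in part (i) is that one case may be on the verge of telling many different lies. It might therefore seem able to restrain many prices at once. Expert can, however, raise several prices together and spread the resulting lies among them. A fixed-point argument shows that there are only two possibilities. Either the tempted cases can be divided so that every cell has a sufficient threat of its own, or some joint price increase is profitable.

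### 4.3 Client's highest value

Define
$$
U^*=\max\ \sum_hz_h\big[s_{j_h}-Q(z_he_{j_h}+x_h)\big], \tag{3}
$$
where the maximum is over finite families $(j_h,z_h,x_h)$ that satisfy (T1) and (T2).

**Theorem 2.** *In the setting of Theorem 1, the maximum in (3) is attained with at most $2N+1$ cells. Across all monitoring policies, the set of Client's values in fraud-free equilibria is $[0,U^*]$. Moreover,*
$$
U^*=\min_{\alpha,\beta\in\mathbb R^N_+}\Big\{\sum_i\mu_i(\alpha_i+\beta_i):\ \alpha_j+\beta\cdot x\ge s_j-Q(e_j+x)\ \text{ for all } j\in T,\ x\in\mathbb R^N_+\Big\}. \tag{4}
$$

*Proof.* See Appendix A.4.

The multiplier $\alpha_i$ is the value of type $i$ as a client to be protected. The multiplier $\beta_i$ is its value as a threat.

## 5 Welfare analysis

### 5.1 Optimal monitoring

In two important classes of markets, only pairs of types matter. The second class describes a seller who makes claims about the quality of one product.

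**Proposition 1.**

*(i) In a ladder market, $U^*$ is the value of the concave program*
$$
\max_{z,x\ge0}\ \sum_{i<j}\min\Big\{z_{ij}(s_j-s_i),\ \frac{z_{ij}x_{ij}}{z_{ij}+x_{ij}}(l_j-l_i)\Big\}
\quad\text{s.t.}\quad\sum_iz_{ij}\le\mu_j,\ \ \sum_jx_{ij}\le\mu_i,
$$
*where $0/0=0$.*

*(ii) Suppose there is one treatment, with nonnegative surplus for every type. Then*
$$
U^*=\min_{\alpha,\beta\ge0}\Big\{\sum_i\mu_i(\alpha_i+\beta_i):\ \sqrt{\alpha_j}+\sqrt{\beta_i}\ge\sqrt{s_j-s_i}\ \text{ whenever }s_i<s_j\Big\}.
$$
*Moreover, every optimal plan is assortative. If type $i$ is in the threat of a type-$j$ cell, type $i'$ is in the threat of a type-$j'$ cell, and $s_i<s_{i'}$, then $s_j\le s_{j'}$.*

*Proof.* See Appendix A.5.

For $N=2$, the objective in part (i) is maximized at $z_{12}=q_0$ and $x_{12}=1-q_0$. Applying (2) gives the following.

**Corollary 1.** *In the two-by-two ladder market,*
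$$
U^*=q_0\min\{s_2-s_1,\ (1-q_0)(l_2-l_1)\}.
$$
*It is attained by making the true type the official report, forbidding understatement, and fining overstatement by*
$$
F^*=\max\{0,\ q_0(l_2-l_1)-(c_2-c_1)\}.
$$

When $q_0>(c_2-c_1)/(l_2-l_1)$, Client's value in Hu and Lei (2023b) is zero at every credibility level. Under the fine $F^*$, Expert diagnoses honestly and sells the serious treatment for $q_0l_2+(1-q_0)l_1$, the price an uninformed client would pay. Client obtains $q_0(1-q_0)(l_2-l_1)$.

### 5.2 Penalties versus credibility

A simple policy already improves on credibility in every market. Under the *threshold policy*, all types with $s_i>\bar y$ must file a common report $*$. Each type with $s_i\le\bar y$ may file its own report $i$ for free, or file $*$ at penalty $\bar y-s_i$. Everything else is forbidden.

**Proposition 2.** *In any finite market:*

*(i) The threshold policy has a fraud-free equilibrium in which Client's value is $\sum_i\mu_i\max\{s_i-\bar y,0\}$.*

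*(ii) Under the credibility-$\chi$ policy, for any $\chi\in[0,1]$, every equilibrium gives Client at most $S-\bar y$. This is at most the value in (i), and strictly less if $\bar y>\min_is_i$.*

*(iii) $U^*\ge\frac12\sum_i\mu_i|s_i-b|$, where $b$ is a median of $s$ under $\mu$. No constant larger than $\frac12$ works in all markets.*

*Proof.* See Appendix A.6.

The gap can be almost the entire surplus. In the two-by-two market, fix $q_0$ and $l_2-l_1$, and let $s_1$ and $c_2-c_1$ tend to zero. Client's share of $S$ tends to zero under every credibility level, whereas $U^*/S$ tends to $1-q_0$.

Credibility uses only the penalties $0$ and $\infty$. The next result shows what any policy of that kind can achieve.

**Proposition 3.** *The fraud-free outcome distributions of policies with penalties in $\{0,\infty\}$ are exactly those of threat plans that also satisfy*
$$
x_{hi}>0\ \Rightarrow\ y_h=s_i,\qquad\text{and}\qquad\sum_hx_{hi}\le\sum_{h:\,j_h=i,\ y_h=s_i}z_h\quad\text{for all }i. \tag{5}
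$$
*In the two-by-two ladder market, Client's highest value among them is*
$$
\min\{q_0(s_2-s_1),\ (1-q_0)(c_2-c_1)\}.
$$

*Proof.* See Appendix A.7.

Without intermediate penalties, a client whose case serves as a threat must herself receive nothing. In the two-by-two market, such policies fall strictly short of $U^*$ exactly when $F^*>0$.

## 6 Discussions

### 6.1 A single price list

Suppose Expert must post the same price list for every report, as in Hu and Lei (2023b).

**Proposition 4.** *With a single price list:*

*(i) Proposition 2(i) holds in every ladder market.*

*(ii) In the two-by-two ladder market, Client's highest value in a fraud-free equilibrium, across all monitoring policies, is still the value $U^*$ of Corollary 1.*

*Proof.* See Appendix A.8.

We do not characterize the single-list optimum for $N\ge3$.

### 6.2 Equilibrium selection

Under policy (2), the fraud-free equilibrium maximizes both Expert's payoff and total surplus. Every equilibrium with different values is therefore Pareto dominated by it. Such equilibria exist whenever Client's value is positive. For example, Expert could post margin $s_{j_h}$ after report $h$, and Client could accept with probability $y_h/s_{j_h}$, as in Fong (2005). This leaves her nothing.

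The policy also requires the regulator to know the market, and it makes some cases exactly indifferent about lying. The proof of Theorem 1(i) shows that this indifference is unavoidable. If no case is indifferent between reports, then any threat must already be filing the report that it restrains, as under equal-margin pricing.

### 6.3 Tolerating fraud

The value $U^*$ is not an upper bound on equilibria with fraud. Consider the ladder market with $c=(0,1)$, $l=(1,101)$ and $q_0=0.8$. Then $U^*=16$ and, by (7) in the Appendix, $Q(x)=\max\{1,100x_2/|x|\}$. Take the following protocol with reports $H$ and $L$.

| Case | Type | Probability | Penalty for $H$ | Penalty for $L$ |
|---|---|---|---|---|
| $\omega_1$ | 2 | 0.6 | 0 | $\infty$ |
| $\omega_2$ | 2 | 0.2 | 20 | 0 |
| $\omega_3$ | 1 | 0.2 | 79 | 0 |

Let $y_H=70$ and $y_L=50$. Case $\omega_1$ files $H$, the other cases file $L$, and Client always buys $a_2$. Expert obtains $62$ and Client obtains $18$.

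Expert cannot do better. If $\omega_2$ ever files $L$, then $y_H\le y_L+20$. Case $\omega_3$ then always files $L$, so $y_L\le50$ and $y_H\le70$. If instead $\omega_2$ always files $H$, then $y_L\le1$ whenever $L$ is used. A margin $y_H>80$ would attract all cases, contradicting $Q(\mu)=80$. Expert thus obtains at most $0.6\cdot80+0.2\cdot60+0.2\cdot1=60.2$.

Here Expert keeps $y_H$ low because raising it would break up a profitable fraudulent pool. Client's highest value when fraud is allowed remains open.

## A Appendix

### A.1 Proof of Lemma 1

(a) Assigning all mass to $a_0$ satisfies (1) at $y=0$. Summing (1) over $a$ gives the upper bound. The splittings of $x$ form a compact set, so a largest $y$ exists. The other two statements are immediate.

(b) Add optimal splittings of $x$ and $x'$.

(c) Take a splitting of $x+x'$ at level $y^+=Q(x+x')$. For each $i$ with $x'_i>0$, multiply its entries by $x_i/(x_i+x'_i)$. For these types $w(i,a)-y^+<0$ for every $a$, so (1) still holds at $y^+$.

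(d) Let $x^n\to x$. A limit point of splittings of $x^n$ is a splitting of $x$, so $\limsup Q(x^n)\le Q(x)$. Conversely, fix an optimal splitting of $x$. For each $i$ with $x_i>0$, divide $x^n_i$ in the same proportions. Put all other types into one piece that is nonzero at $x$. The zero pieces remain zero. The other pieces converge, and their average surpluses converge to numbers no smaller than $Q(x)$. Hence $\liminf Q(x^n)\ge Q(x)$. ∎

### A.2 Proof of Lemma 2

(i) Penalties do not depend on messages. Hence every used pair $(r,m)$ earns the expected margin $y_r$, and filed reports maximize $y_r-k(\omega,r)$. After a used pair, some action $a$ that Client takes has margin at least $y_r$. She weakly prefers $a$ to $a_0$, so the pool sending $(r,m)$ satisfies the inequality in (1) for $a$ at $y=y_r$. Merging messages with the same $a$ gives a splitting of $X_r$.

(ii) After an unused report, post prices that no type would pay. After a used report $r$, give every treatment the margin $y_r$, and let messages divide $X_r$ according to an optimal splitting. If $y_r>0$, then (1) shows that some treatment is weakly better than $a_0$ after each used message. Let Client buy a best treatment. If $y_r=0$, any best response will do. Each unused message receives the belief and response of a used message with the same report. All messages sent with $r$ now earn $y_r$, so the filing strategy is optimal. ∎

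### A.3 Proof of Theorem 1

**Part (i).** Fix a fraud-free equilibrium. For each report $r$ and type $j$ that files it with positive probability, form a cell $h=(r,j)$. Its mass $z_h$ is that probability, its type is $j_h=j$, and its margin is $y_h=y_r$. Since the equilibrium is fraud-free, $y_h\le s_{j_h}$. Call $h$ a *rent cell* if the inequality is strict.

Let $B(\omega)=\arg\max_{r\in R}[y_r-k(\omega,r)]$. Say that $\omega$ *threatens* the rent cell $(r,j)$ if $r\in B(\omega)$ and $s_{t(\omega)}\le y_r$. An *assignment* $f$ gives each case that threatens some cell a distribution $f(\cdot\mid\omega)$ over the cells it threatens. For other cases set $f=0$. For each rent cell, define
$$
x_h(f)=\sum_\omega P(\omega)f(h\mid\omega)\,e_{t(\omega)},\qquad E_h(f)=Q\big(z_he_{j_h}+x_h(f)\big)-y_h .
$$

**Claim 1.** *There is an assignment $f$ such that, with $J=\{h:E_h(f)>0\}$, every case that threatens a cell in $J$ is assigned entirely to $J$.*

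*Proof.* Map $f$ to the set of assignments in which each case uses only cells that maximize $E_h(f)$ among those it threatens. The domain is a product of simplices. The values are nonempty and convex, and the graph is closed by Lemma 1(d). Kakutani's theorem gives a fixed point, which has the stated property. ∎

Fix this $f$, and write $x_h=x_h(f)$.

**Claim 2.** *$J$ is empty.*

*Proof.* Suppose not, and let $R_J$ be the set of reports of cells in $J$. Mass that currently belongs to a cell in $J$ keeps its report. Reassign the remaining mass of each case $\omega$ by the first rule that applies.

1. If $\omega$ threatens a cell in $J$, divide this mass among the cells of $J$ in the proportions $f(\cdot\mid\omega)$, and let it file their reports.
2. If $B(\omega)\cap R_J\ne\emptyset$, let it file any report in that set.
3. Otherwise, leave it unchanged.

Consider $r\in R_J$. Its new pool is a sum of pieces of two kinds. First, each cell $h=(r,j)\in J$ contributes $z_he_j+x'_h$, where $x'_h\le x_h$ arrives under rule 1. Since $E_h(f)>0$, Lemma 1(c) gives $Q(z_he_j+x'_h)>y_r$. Second, some mass arrives under rule 2. Such a case has $r\in B(\omega)$ but threatens no cell in $J$, so $s_{t(\omega)}>y_r$. By Lemma 1(a) and (b), the new pool has $Q>y_r$.

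Now consider $r\notin R_J$. This report only loses mass, and every type that remains has $s_j\ge y_r$. If it is still used, its new pool has $Q\ge y_r$.

Set $y'_r=y_r+\delta$ on $R_J$, $y'_r=y_r$ on the other reports still used, and $y'_r=0$ elsewhere. For small $\delta>0$, each new pool has $Q\ge y'_r$. The new filings are also optimal under $y'$. A case with $B(\omega)\cap R_J\neq\emptyset$ files only in that set and gains $\delta$, which is the most any report has gained. Every other case keeps its filings and its payoff, and still strictly prefers them to $R_J$ when $\delta$ is small.

By Lemma 2(ii), these filings and margins arise in a $p'$-equilibrium for some $p'$. No case loses, and the cases in the cells of $J$ gain. This contradicts Expert's optimality. ∎

Give the zero threat to every cell that is not a rent cell. Conditions (T1) and (T3) hold by construction. Condition (T2) holds because each case's mass is assigned at most once. Condition (T4) follows from Claim 2 for rent cells and from $Q(e_j)=s_j$ for the others.

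**Part (ii).** Use protocol (2), and note that $y_h\ge0$ by (T4). Let every treatment carry margin $y_h$ after report $h$, and let every case file its official report. After report $h$, Client believes that her type is $j_h$, whatever the message. Since margins are equal and $y_h\le s_{j_h}$, she is willing to take an efficient action, and this earns Expert $y_h$. A tolerated lie yields $y_h-(y_h-y_o)=y_o$. This is therefore a $p$-equilibrium without fraud or penalties.

It remains to show that Expert cannot do better. Take any schedule and any continuation equilibrium, with margins $y'$. Let
$$
d=\max\{y'_h-y_h: h\text{ is used}\}.
$$
By (2), a case with official report $o$ earns at most $y_o+d$. It suffices to prove that $d\le0$.

Suppose $d>0$. Among the used reports that attain $d$, choose $h$ with the smallest $s_{j_h}$. Consider a case with tolerated lie $h$ and official report $o$. Filing $h$ earns it $y_o+d$. By (T3), $s_{j_o}<s_{j_h}$, so either $o$ is unused or $y'_o<y_o+d$. In both situations the case files $h$ with probability one.

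Hence $X_h=z'e_{j_h}+x_h$ for some $z'\in[0,z_h]$. Lemma 2(i) gives $Q(X_h)>y_h$. If $y_h=s_{j_h}$, then $x_h=0$ and $Q(X_h)=y_h$, a contradiction. If $y_h<s_{j_h}$, add $(z_h-z')e_{j_h}$ to the pool. Lemma 1(b) gives $Q(z_he_{j_h}+x_h)>y_h$, contradicting (T4). ∎

### A.4 Proof of Theorem 2

Let $K\subset\mathbb R^{2N+1}$ consist of the vectors
$$
\big(ze_j,\ x,\ z[s_j-Q(ze_j+x)]\big),\qquad j\in T,\quad z\ge0,\quad x\ge0,\quad z+|x|=1 .
$$
By Lemma 1(d), $K$ is compact. Its first $2N$ coordinates sum to one, so the convex cone $C$ that it generates is closed. For $u,u'\in\mathbb R^N_+$, define
$$
V(u,u')=\max\{g:(u,u',g)\in C\}.
$$
The cone contains $(e_j,0,0)$ and $(0,e_i,0)$. Hence $V$ is well defined and nondecreasing. It is also concave and homogeneous of degree one. Generators with $z=0$ represent slack in (T2), so the value of (3) is $V(\mu,\mu)$. By Carathéodory's theorem, it is attained with at most $2N+1$ cells.

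By Theorem 1(i) and (T4), no fraud-free equilibrium gives Client more than $U^*$.

Conversely, take a maximizer of (3) and set $y_h=Q(z_he_{j_h}+x_h)$. Then $y_h\le s_{j_h}$, since otherwise replacing $x_h$ by zero would raise the objective. If $y_h=s_{j_h}$, replace $x_h$ by zero. If $y_h<s_{j_h}$, delete from $x_h$ the types with $s_i>y_h$. The reduced pool still has $Q\le y_h$, since otherwise Lemma 1(b) would give $Q>y_h$ for the original pool. We obtain a threat plan that gives Client $U^*$.

For $\lambda\in[0,1)$, replacing each $y_h$ by $y_h+\lambda(s_{j_h}-y_h)$ preserves (T1)–(T4) and gives Client $(1-\lambda)U^*$. Theorem 1(ii) implements these plans, and perfect monitoring gives zero.

Finally, take any $(\alpha,\beta)$ feasible in (4). Applying the constraint at $x_h/z_h$, multiplying by $z_h$ and summing shows that $\sum_i\mu_i(\alpha_i+\beta_i)\ge U^*$. For equality, let $(\alpha,\beta)$ be a supergradient of $V$ at the interior point $(\mu,\mu)$. Monotonicity gives $\alpha,\beta\ge0$. Homogeneity gives $V(u,u')\le\alpha\cdot u+\beta\cdot u'$, with equality at $(\mu,\mu)$. Since $V(e_j,x)\ge s_j-Q(e_j+x)$, this pair is feasible in (4). ∎

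### A.5 Proof of Proposition 1

(i) Let $z>0$ and $0\le y<s_j$, and let $x$ contain only types with $s_i\le y$. We first show that
$$
Q(ze_j+x)\le y\iff z(s_j-y)\le\sum_ix_i(c_j+y-l_i). \tag{6}
$$
The right side says that treating the whole pool with $a_j$ gives average surplus at most $y$. If it fails, then $Q>y$. Conversely, suppose $Q>y$. Each nonzero piece of an optimal splitting contains a type whose surplus under that piece's action exceeds $y$. This type must be $j$, and the action must be $a_n$ for some $n\ge j$. All types in the pool are at most $j$, so replacing $a_n$ by $a_j$ weakly raises every surplus. Summing over pieces shows that the right side fails.

For $i<j$ and a scalar $x>0$, (6) and Lemma 1(b) give
$$
Q(ze_j+xe_i)=\max\Big\{s_i,\ s_j-\frac{x}{z+x}(l_j-l_i)\Big\}. \tag{7}
$$
Thus $G_{ij}(z,x)\equiv z[s_j-Q(ze_j+xe_i)]$ is the summand in the proposition. Any feasible point of that program can be completed to a family in (3) by adding cells with zero threat. Its value is therefore at most $U^*$.

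For the reverse inequality, take an optimal plan and a cell with $y_h<s_j$, where $j=j_h$. Divide $z_h$ among the types $i$ in its threat in proportion to $x_{hi}(c_j+y_h-l_i)$. These weights are positive because $y_h\ge s_i$ and $c_j>c_i$. Pair each share with the mass $x_{hi}$ of type $i$. Each pair satisfies the right side of (6), so $z_h(s_j-y_h)$ is at most the sum of the corresponding values of $G_{ij}$. Each $G_{ij}$ is concave and homogeneous of degree one, so merging pairs with the same $(i,j)$ does not reduce the total.

(ii) Here $Q(x)=\sum_ix_is_i/|x|$. With $n=|x|>0$, the constraint in (4) reads
$$
\sum_i\frac{x_i}{n}\Big[\alpha_j+\beta_in-(s_j-s_i)\frac{n}{1+n}\Big]\ge0 .
$$
It holds for all $x$ if and only if every bracket is nonnegative for all $n>0$. The stated formula follows from
$$
\inf_{n>0}\frac{(\alpha_j+\beta_in)(1+n)}{n}=\big(\sqrt{\alpha_j}+\sqrt{\beta_i}\big)^2 .
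$$

Fix a minimizer $(\alpha,\beta)$. In an optimal plan, the constraint binds at $x_h/z_h$ for every cell. Hence $\sqrt{\alpha_j}+\sqrt{\beta_i}=\sqrt{s_j-s_i}$ whenever type $i$ is in the threat of a type-$j$ cell. A failure of assortativity would give $s_i<s_{i'}<s_{j'}<s_j$ and
$$
\sqrt{s_j-s_i}+\sqrt{s_{j'}-s_{i'}}\ \ge\ \sqrt{s_{j'}-s_i}+\sqrt{s_j-s_{i'}} .
$$
The arguments on the left have the same sum as those on the right and are strictly more spread out. This contradicts the strict concavity of the square root. ∎

### A.6 Proof of Proposition 2

(i) Let every treatment carry margin $s_i$ after report $i$, and margin $\bar y$ after report $*$. Each type files its free report and reveals itself by message, and Client takes an efficient action. This is a $p$-equilibrium in which Expert earns $\min\{s_i,\bar y\}$ on type $i$.

In any other continuation equilibrium, a used report $i$ has $y_i\le s_i$. If $*$ were used with $y_*>\bar y$, every type would file it. This contradicts Lemma 2(i), since $Q(\mu)=\bar y$. So Expert earns at most $\min\{s_i,\bar y\}$ on each type $i$.

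(ii) Expert can choose an uninformative experiment and always file its result. By Lemma 2(ii), he obtains $\bar y$. The two players' values sum to at most $S$, so Client obtains at most $S-\bar y=\sum_i\mu_i(s_i-\bar y)$. The comparison with (i) is immediate.

(iii) Write $\mu=\mu^-+\mu^+$, where both parts have mass $\frac12$, $s_i\le b$ on the support of $\mu^-$, and $s_i\ge b$ on the support of $\mu^+$. In (3), give each $j$ with $\mu^+_j>0$ a cell with $z=\mu_j^+$ and $x=2\mu_j^+\mu^-$. Put the clients in $\mu^-$ into cells with zero threat. The threats sum to $\mu^-$, and $|x|=z$ in each cell that has a threat. Lemma 1(a) gives
$$
U^*\ge\tfrac12\sum_i(\mu_i^+-\mu_i^-)s_i=\tfrac12\sum_i\mu_i|s_i-b| .
$$
For sharpness, take $q_0=\frac12$ in Corollary 1 and let $c_2-c_1\to0$ with $s$ fixed. Then $U^*\to(s_2-s_1)/4$, while $\sum_i\mu_i|s_i-b|=(s_2-s_1)/2$. ∎

### A.7 Proof of Proposition 3

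In the proof of Theorem 1(i), suppose that a case $\omega$ of type $i$ threatens $(r,j)$ and files $r'$. Both reports are optimal for it, so both are free and $y_r=y_{r'}$. Thus $s_i\le y_r=y_{r'}\le s_i$. The threatened cell has margin $s_i$, and all the mass of $\omega$ lies in cells with margin $s_i$. This proves (5).

Conversely, under (5) the tolerated lies of type $i$ can be assigned only to cases whose official report has margin $s_i$. All finite penalties in (2) are then zero. The proof of Theorem 1(ii) applies, since it does not depend on how tolerated lies and official reports are correlated.

In the two-by-two market, a cell that gives Client a surplus has type 2 and margin $s_1$. By (6), condition (T4) becomes $z_h(s_2-s_1)\le x_{h1}(c_2-c_1)$. Summing and using (T1) and (T2) gives the stated bound. One such cell attains it. ∎

### A.8 Proof of Proposition 4

(i) Let $p_i=\min\{l_i,c_i+\bar y\}$. These prices are strictly increasing and satisfy $0<p_i\le l_i$, so a client who learns that her type is $i$ is willing to buy $a_i$. The equilibrium in Appendix A.6 can therefore be played with this one list. It remains optimal because Expert now has fewer options.

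(ii) By (7), the value in part (i) is $q_0(s_2-\bar y)=U^*$. For the upper bound, fix a fraud-free equilibrium under any policy. Its margins are $\gamma_n=p_n-c_n\le s_n$ for $n=1,2$. If both inequalities bind, Client's value is zero.

Suppose both are strict, and raise both prices by a small $\delta$. Keep all beliefs. Wherever Client strictly preferred buying to $a_0$, keep her response; elsewhere let her choose $a_0$. Every used pair $(r,m)$ gains $\delta$, and no pair gains more. This contradicts Expert's optimality.

We may therefore let $j$ be the only type with $\gamma_j<s_j$. The other type, $i$, has $p_i=l_i$. Every rent cell has type $j$ and margin $\gamma_j$. Construct $f$ and $J$ as in Claim 1, which does not use optimality. If $J$ is empty, we obtain a threat plan, and Client's value is at most $U^*$.

Suppose $J$ is nonempty. We implement the improvement in Claim 2 with one list, by raising $p_j$ by a small $\delta$. Treatment $a_i$ gives Client a nonpositive payoff at every belief. When she believes that her type is $i$, both $a_i$ and $a_0$ are optimal, so her mixing can deliver any margin in $[0,s_i]$. Use this response for all type-$i$ mass governed by rules 2 and 3, which reveals its type. Use it with margin zero for all unused pairs $(r,m)$.

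At a report in $R_J$, let the type-$j$ mass and the mass arriving under rule 1 share one message. If the latter mass is zero, Client buys $a_j$ at the higher price. Otherwise $s_i\le\gamma_j$, so $i=1$ and $j=2$. This pool has $Q>\gamma_2\ge s_1$. By (7), it values $a_2$ above the old price $p_2$, so Client again buys when $\delta$ is small.

Finally, consider a rent cell $h=(r,j)\notin J$ that retains some mass $z'>0$. It must continue to earn $\gamma_j$. Since $E_h(f)\le0$, its threat $x_h$ is nonzero. Thus $i=1$ and $j=2$, and by (7) the pool $z'e_2+x_h$ values $a_2$ at no more than $p_2$. The cases in $x_h$ threaten no cell in $J$. All rent cells have the same margin, so these cases have no best report in $R_J$. They have not moved, and $r$ remains optimal for them.

Move just enough of $x_h$ into a common message with $z'e_2$ that the pool values $a_2$ at exactly $p_2+\delta<l_2$. Let Client accept with probability $\gamma_2/(\gamma_2+\delta)$. Different cells draw on disjoint shares under $f$. The moved mass leaves only messages that reveal type 1, so no other belief is disturbed.

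Every used report now earns $y'_r$, and Expert is strictly better off. This contradiction shows that $J$ is empty. ∎
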